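\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\by}{\bar{\mathbf{y}}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
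\newcommand{\eps}{\varepsilon}

\title{Sparse Partial Optimal Transport in $O(n^2\log(1/\eps))$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial Optimal Transport (POT) asks for the cheapest way to move a prescribed amount of mass between two distributions on $n$ points. Existing running times exceed the size $n^2$ of the cost matrix either by a power of $1/\eps$ or by a factor growing with $n$. We give a randomized algorithm that finds an exactly feasible, $\eps$-optimal plan with at most $2n-1$ nonzero entries in $O(n^2\log(1/\eps))$ time, for normalized data and any $\eps\ge n^{-O(1)}$. The bound hides no logarithmic factor and requires no Slater condition. It is within a factor $\log(1/\eps)$ of optimal, and it yields exact solutions of the transportation and assignment problems with polynomially bounded integer data in $O(n^2\log n)$ time. The algorithm solves a sequence of sparse penalized dual problems. The penalty charges each movement of the dual variables for the cost entries that must be read again because of it.
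\end{abstract}

\section{Introduction}

Optimal Transport (OT) compares two distributions of equal mass through the cheapest coupling between them. Partial Optimal Transport (POT) \cite{chapel} allows the masses to differ and prescribes only how much is moved, which is useful when the data contain outliers or overlap in part. In both problems the input is dominated by an $n\times n$ cost matrix, while some optimal plan has only $O(n)$ nonzero entries. One would like to find a sparse plan in little more than the time needed to read the matrix.

Most solvers designed for POT are first-order methods. Nguyen et al.\ \cite{aaai} reach error $\eps$ in time $\tO(n^{2.5}/\eps)$ by accelerated gradient descent and $\tO(n^2/\eps)$ by dual extrapolation, matching the bound of \cite{jst} for OT. Truong et al.\ \cite{aspot} obtain $\tO(n^{7/3}/\eps^{5/3})$ with an accelerated Sinkhorn method. To encourage sparsity, K.~Nguyen et al.\ \cite{source} combine a smooth, strongly convex regularizer with an exterior penalty. Their main theorem gives $O(n^{7/8}\eps^{-1}\log(n/\eps))$ iterations of cost $O(n^2\log n)$ each. This count treats a Slater constant $\zeta$ as fixed, although $\zeta\le 1/n$ for marginals of unit mass, and the theorem does not bound the support of the output.

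The best bounds come from network algorithms. The combinatorial method of Lahn, Mulchandani and Raghvendra \cite{lmr}, applied to POT by Phatak et al.\ \cite{phatak}, takes $O(n^2/\eps+n/\eps^2)$ time. The interior point method of van den Brand et al.\ \cite{blnpsssw} takes $O(n^2\log^{O(1)}(n)\log^2(1/\eps))$ time, and \cite{bllsssw} removes one factor $\log(1/\eps)$ from the leading term. For minimum-cost flow on $m$ arcs with polynomially bounded data, the bound $m^{1+o(1)}$ of \cite{ckl} has recently been improved to $O(m\log^{O(1)}n)$ \cite{nearlinear}, and a combinatorial $n^{2+o(1)}$ algorithm is also available \cite{hjs}. To our knowledge, the state of the art for both OT and POT is therefore
\[
O\bigl(\min\{\,n^2/\eps+n/\eps^2,\ n^2\log^{O(1)}(n/\eps)\,\}\bigr).
\]

We replace both overheads by a single factor $\log(1/\eps)$. A flow solver is called only on networks with $\tO(n^{1.1})$ arcs, so its own overhead falls into a lower-order term. Each halving of the duality gap reads the cost matrix $O(1)$ times on average.

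\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We introduce a penalized dual formulation of POT. Its iterates have bounded total movement and satisfy all dual constraints, although only $\tO(n^{1.1})$ of them are imposed at a time (Section~\ref{sec:penalty}).
\item We compute a feasible $\eps$-optimal plan of mass $s$ with at most $2n-1$ nonzero entries in time $O(n^2\log(s\|\vC\|_\infty/\eps))$, whenever $s\|\vC\|_\infty/\eps$ is polynomially bounded (Theorem~\ref{thm:main}). The marginals are arbitrary, so balanced OT is included.
\item We deduce an exact $O(n^2\log n)$ algorithm for polynomially bounded integer data. This covers the assignment problem and maximum bipartite matching (Corollary~\ref{cor:exact}).
\end{itemize}

Several ingredients have precedents. The closest work is \cite{blnpsssw}, from which we take the use of expanders to detect changing dual slacks. Our sampling of constraints follows Clarkson \cite{clarkson}. Charging for distance travelled is the idea behind Ekeland's variational principle \cite{ekeland}. The density argument in Appendix~\ref{app:dense} adapts the $\alpha$-maximal graphs of extremal graph theory \cite{tomon}. What we add is a penalty matched to the cost of reading the input, and a way to renew its weights with only a constant-factor loss.

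\section{Preliminaries}

\subsection{Optimal Transport and Partial Optimal Transport}

Let $\vC\in\RR_+^{n\times n}$, let $\vr,\vc\in\RR^n_+$, and let $0<s\le\min\{\|\vr\|_1,\|\vc\|_1\}$. Write $\|\vC\|_\infty=\max_{ij}C_{ij}$. The POT problem is
\begin{align*}
\mathbf{POT}(\vr,\vc,s)&=\min_{\vX\in\cU(\vr,\vc,s)}\inner{\vC}{\vX},\\
\cU(\vr,\vc,s)&=\{\vX\in\RR_+^{n\times n}:\ \vX\ones\le\vr,\ \vX^\top\ones\le\vc,\ \ones^\top\vX\ones=s\}.
\end{align*}
OT is the case $s=\|\vr\|_1=\|\vc\|_1$.

\begin{definition}[Sparse $\eps$-approximation]
A plan $\vX\in\cU(\vr,\vc,s)$ is a \emph{sparse $\eps$-approximation} if it has at most $2n-1$ nonzero entries and $\inner{\vC}{\vX}\le\mathbf{POT}(\vr,\vc,s)+\eps$.
\end{definition}

We fix a constant $K$ and assume $2\le s\|\vC\|_\infty/\eps\le n^K$. Implicit constants may depend on $K$, logarithms are binary, and $\tO$ hides powers of $\log n$. We assume that $n$ is large, since instances of bounded size can be solved exactly in constant time. ``With high probability'' means with failure probability at most $n^{-10}$.

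The machine is a RAM with $\Theta(\log n)$-bit words and access to random words. Arithmetic on input entries, including rounding, has unit cost. It is used only in the normalization below and in Lemma~\ref{lem:round}. Elsewhere the algorithm works with dyadic rationals of $O(\log n)$ bits. The published subroutines that we use are stated in Appendix~\ref{app:tools}.

\subsection{Dual Formulation of Partial Optimal Transport}\label{sec:dual}

Rescale so that $s=\|\vC\|_\infty=1$, and truncate all $r_i$ and $c_j$ at $1$, which leaves $\cU$ unchanged. Let $\gamma_0$ be the largest power of two not exceeding $\eps/(8n)$. Round $\vC$ down and $\vr,\vc$ up to multiples of $\gamma_0$. This cannot increase the optimal value.

We build an uncapacitated network from the rounded data. Its vertices are the $n$ rows, the $n$ columns, two dummy vertices $p,q$ as in \cite{chapel}, and a hub $o$. The set $E$ of \emph{transport arcs} consists of the arcs $i\to j$ from rows to columns, with costs $C_{ij}$. The set $A_0$ of \emph{auxiliary arcs} consists of the arcs $i\to q$ and $p\to j$ of cost $0$, and the arcs $v\to o$ and $o\to v$ of cost $2$ for all $v\ne o$. The demands (inflow minus outflow) are
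\[
b_i=-r_i,\qquad b_j=c_j,\qquad b_p=1-\|\vc\|_1,\qquad b_q=\|\vr\|_1-1,\qquad b_o=0 .
\]
For a vector $\vy$ of vertex potentials, the \emph{slack} of an arc $e=(u,v)$ of cost $C_e$ is $d_e(\vy)=C_e+y_u-y_v$. For an arc set $A\supseteq A_0$, define the dual polytope and the dual gap by
\[
\cD(A)=\{\vy:\ y_o=0,\ d_e(\vy)\ge0\ \ \forall e\in A\},\qquad
\Gamma_A(\vy)=\max_{\vy'\in\cD(A)}\inner{\vb}{\vy'}-\inner{\vb}{\vy}.
\]
The maximum equals the minimum cost of a flow supported on $A$. On $\cD(A_0)$ we have $|y_v|\le2$, and all slacks are at most $5$.

Let $\beta$ be the largest power of two not exceeding $1/n$. The starting point $\vy^0$ equals $1$ on the rows, $0$ on the columns and at $o$, $\beta$ at $p$, and $1-\beta$ at $q$. Its slacks are positive, and those of transport arcs lie in $[1,2]$. Consider a flow that sends one unit from the rows to the columns through $o$, and meets the remaining demands on the arcs $i\to q$ and $p\to j$. Its cost exceeds $\inner{\vb}{\vy^0}$ by the flow-weighted sum of slacks, which is at most $3+2+2n\beta$. Hence
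\begin{equation}\label{eq:init}
\Gamma_A(\vy^0)\le 7\qquad\text{for all }A\supseteq A_0 .
\end{equation}

The next lemma reduces POT to finding a small arc set with a small gap.

\begin{lemma}[Rounding]\label{lem:round}
Let $A\supseteq A_0$, and suppose that some $\vy\in\cD(A_0\cup E)$ has $\Gamma_A(\vy)\le\eps/2$. Then a sparse $\eps$-approximation for the unrounded data can be found in time $|A|^{1+o(1)}$ with high probability.
\end{lemma}

\begin{proof}
Every plan for the rounded data extends to a flow of the same cost, so $\inner{\vb}{\vy}\le\mathbf{POT}$. A minimum-cost flow on $A$ therefore costs at most $\mathbf{POT}+\eps/2$. Compute it by Theorem~\ref{thm:flow}. Directed cycles have positive cost, so this flow decomposes into $O(|A|)$ paths. Each has at most four arcs and leads from a row or $p$ to a column or $q$.

Let $X_{ij}$ be the total flow on paths from row $i$ to column $j$. Indirect paths cost at least $4$, so $\vX$ costs no more than the flow. It obeys the rounded marginal bounds. Its mass is at least $1$, because $q$ absorbs all but one unit of the amount that the rows supply. Scale it down to mass $1$.

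Return to the unrounded data. The change of costs adds at most $\gamma_0$. Scaling down overfull rows and then overfull columns removes mass at most $2n\gamma_0$. Restore this mass greedily in rows and columns with spare capacity, using $O(n)$ entries. The plan is now feasible, and its error is at most $\eps/2+(2n+1)\gamma_0\le\eps$.

Finally, cancel each cycle of the support in a direction that does not increase the cost. With dynamic trees this takes $O(\log n)$ time per entry \cite{st}. The marginals are preserved, and the final support is a forest on $2n$ vertices.
\end{proof}

\section{Penalty Method for the Dual Problem}\label{sec:penalty}

The method runs in phases $k=1,2,\dots$. Put $\mu_k=2^{-k}$ and $\gamma_k=2^{-14k}\gamma_0$. Phase $k$ produces an arc set $A_k\supseteq A_{k-1}$ and a point $\vy^k$, whose coordinates are multiples of $\gamma_k$, such that
\begin{equation}\label{eq:inv}
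d_e(\vy^k)\ge2^{-14}d_e(\vy^{k-1})\ \text{ for all arcs }e,
\qquad
\Gamma_A(\vy^k)\le8\mu_k\ \text{ for all }A\supseteq A_k .
\end{equation}
We only need $k=O(\log(1/\eps))=O(\log n)$.

This section studies one phase, assuming \eqref{eq:inv} for the earlier ones. We write $\mu=\mu_k$ and $\by=\vy^{k-1}$. A \emph{grid point} is a vector whose coordinates are multiples of $\gamma_k$. There are $2^{O(n\log n)}$ grid points in $\cD(A_0)$. The parameters are
\[
N=2^{\lceil1.1\log n\rceil},\qquad \delta=2^{-\lceil0.85\log n\rceil},\qquad \tau=n^{0.55},\qquad \alpha=2^{-11},\qquad \kappa_0=2^{-700}.
\]

\subsection{Penalty Function}

A slack does not change when both ends of its arc move by the same amount. We therefore group the arcs into clusters and measure movement relative to a center of each cluster.

\begin{definition}[Cover]\label{def:cover}
A \emph{cover} $\cQ$ is a list of possibly overlapping sets $Q$ of rows and columns, called \emph{clusters}. Each cluster has a scale $\sigma_Q$, which is a power of two, and dyadic weights $w_{Qv}$ of $O(\log n)$ bits for $v\in Q$. At most $N$ transport arcs are \emph{loose}. Every other transport arc is \emph{assigned} to one cluster containing both its ends. Set
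\[
\|\vu\|_\cQ=\sum_Q\min_{a\in\RR}\sum_{v\in Q}w_{Qv}\frac{|u_v-a|}{\sigma_Q}.
\]
The cover is \emph{valid for phase $k$} if the following hold.
\begin{enumerate}
\item[(C1)] There are $\tO(n)$ pairs $(Q,v)$ with $v\in Q$. For each pair, $1/w_{Qv}=\tO(n^{1.1})$, and $O(n^2w_{Qv})$ of the arcs assigned to $Q$ meet $v$.
\item[(C2)] We have $2^{-14k}\le\sigma_Q\le5$, and $d_e(\by)\ge\kappa_0\sigma_Q$ for every $e$ assigned to $Q$.
\item[(C3)] For all $A\supseteq A_{k-1}$ and $\vy,\vy'\in\cD(A)$,
\[
\|\vy-\vy'\|_\cQ\le500\Bigl(1+\frac{\Gamma_A(\vy)+\Gamma_A(\vy')}{\mu}\Bigr).
\]
\end{enumerate}
\end{definition}

Section~\ref{sec:covers} constructs covers for which the constants in (C1) do not depend on $k$.

Besides a valid cover, the phase receives a set $E'\subseteq E$ with $|E'|>N$ and a weight $\omega$. There are two cases. In a \emph{dense} phase, $E'=E$ and $\omega=1$. In a \emph{sparse} phase, $|E'|\le n^2/\log^6n$ and $\omega=2^{-\lceil\log\log n\rceil}$.

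The phase draws a uniformly random $N$-element subset $S\subseteq E'$. It also gives each transport arc an independent \emph{level} $\lambda_e\in\{0,\dots,10\}$. The level is the number of initial successes in ten trials, each with success probability $2^{-\lceil0.1\log n\rceil}$. Auxiliary arcs have level $10$. The \emph{margin constraints} are
\begin{equation}\label{eq:margin}
d_e(\vy)\ge m_e:=2^{\lambda_e-14}d_e(\by).
\end{equation}
Thus $2^{-14}d_e(\by)\le m_e\le d_e(\by)/16$. The random levels ensure that few margin constraints are nearly tight at once.

\begin{lemma}[Sampling]\label{lem:sample}
Each of the following holds with high probability, conditionally on the earlier phases.
\begin{enumerate}
\item[(a)] Every grid point $\vy\in\cD(A_0)$ satisfying all margin constraints has $d_e(\vy)<2m_e$ for only $\tO(n^{1.1})$ arcs.
\item[(b)] Fix, before $S$ is drawn, a family of at most $2^{n\log^4n}$ functions $E'\to[0,1]$. For every function in it, the averages over $S$ and over $E'$ differ by at most $\xi:=n^{-0.045}$.
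\item[(c)] In a dense phase, every set $U$ of rows and columns spans at most $2N|U|^2/n^2+|U|\log^2n$ arcs of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Chernoff's bound, $O(n)$ arcs have level $10$. Fix $\lambda<10$ and $\vy$, and condition on the set of transport arcs of level at least $\lambda$. Consider those among them with $d_e(\vy)<2^{\lambda-13}d_e(\by)$. If $\vy$ satisfies \eqref{eq:margin}, none of these has level above $\lambda$. When they number more than $n^{1.1}\log^2n$, this event has probability at most $\exp(-\frac12n\log^2n)$. Take a union bound over $\lambda$ and $\vy$.

(b) Hoeffding's inequality for sampling without replacement bounds the failure probability for one function by $2\exp(-2N\xi^2)\le2\exp(-2n^{1.01})$.

(c) The stated bound $t$ is at least six times the mean, so it is exceeded with probability at most $2^{-t}\le2^{-|U|\log^2n}$. There are at most $(2n)^{|U|}$ sets of size $|U|$.
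\end{proof}

We assume these events from now on. Part (b) is used for two families, specified in the proofs of Lemmas~\ref{lem:move} and~\ref{lem:cluster}.

Let $\ell$ be the concave function that interpolates $\log$ linearly between consecutive powers of two. Then $\log u-1\le\ell(u)\le\log u$, and the one-sided derivatives of $\ell$ at $u$ lie in $[1/u,2/u]$. The variables of the phase are $\vx=(\vy,\va)$, with one center $a_Q$ for each cluster. Define
\begin{align*}
F(\vx)&=-\frac{\inner{\vb}{\vy}}{\mu}-\frac{\omega}{N}\sum_{e\in S}\ell(d_e(\vy)),
& z_{Qv}(\vx)&=\frac{y_v-\bar y_v-a_Q}{\sigma_Q},\\
P(\vx,\vx')&=\sum_{Q,v}w_{Qv}\,|z_{Qv}(\vx)-z_{Qv}(\vx')|,
& R(\vx)&=\sum_{Q,v}h_Q(z_{Qv}(\vx)).
\end{align*}
Here $F$ is a sampled barrier objective, $P$ is the \emph{movement penalty}, and $R$ is a regularizer.

To define $h_Q$, put $g(z)=\operatorname{sign}(z)\,\ell(1+|z|)$, so that $1/(1+|z|)\le g'(z)\le1$ almost everywhere. Let $h_Q(0)=0$. Between consecutive multiples of $\gamma_k/\sigma_Q$, let $h_Q$ be linear, with slope equal to the value of $g$ at the midpoint. Then $h_Q$ is convex and nonnegative. Since $\gamma_k/\sigma_Q\le\gamma_0\le\delta$, every subgradient of $h_Q$ at $z$ is within $\delta$ of $g(z)$. For an arc $e=(u,v)$ assigned to $Q$ we have
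\begin{equation}\label{eq:slackz}
d_e(\vy)-d_e(\by)=\sigma_Q\bigl(z_{Qu}(\vx)-z_{Qv}(\vx)\bigr).
\end{equation}

The regularization weight decreases slowly. Let $\eta_1>\dots>\eta_T$ list the numbers $2^i(1+j\delta)$, with $i,j$ integers and $0\le j<1/\delta$, from $2^{\lceil\log(n^2/\mu)\rceil}$ down to $2^{-\lceil2\log n\rceil}$. Then $\eta_t/\eta_{t+1}\le1+\delta$ and $T=\tO(n^{0.85})$.

Starting from $\vx_0=(\by,\mathbf 0)$, let $\vx_t=(\vy_t,\va_t)$ solve
\begin{equation}\label{eq:step}
\min_\vx\ \bigl\{F(\vx)+\eta_tR(\vx)+\alpha P(\vx,\vx_{t-1})\ :\ y_o=0,\ \|\va\|_\infty\le n^2,\ d_e(\vy)\ge m_e\ \ \forall e\in W_t\bigr\}.
\end{equation}
By Lemma~\ref{lem:solver} below, we may take $\vx_t$ to be a grid point. Call a vertex $v$ \emph{distant} at $\vx$ if $|z_{Qv}(\vx)|\ge\tau$ for some $Q$. The \emph{working set} $W_t$ may be any arc set that contains
\begin{itemize}
\item $A_0$, $S$ and the loose arcs;
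\item all arcs with $d_e(\vy_{t-1})<\frac54m_e$;
\item all transport arcs with both ends distant at $\vx_{t-1}$.
\end{itemize}
The phase returns $\vy^k=\vy_T$ and $A_k=A_{k-1}\cup W_T$.

\subsection{Convergence to the True Solution of POT}

We first show that the omitted constraints are never violated and that the iterates travel a bounded distance.

\begin{lemma}[Feasibility and total movement]\label{lem:move}
Every $\vy_t$ satisfies all margin constraints. Moreover, uniformly in $t$,
\[
V_t:=\sum_{j=1}^tP(\vx_j,\vx_{j-1})=O(1),\qquad
D_t:=\sum_{Q,v}\bigl(1+|z_{Qv}(\vx_t)|\bigr)=\tO(n^{1.1}).
\]
\end{lemma}

\begin{proof}
The point $\vy_0=\by$ satisfies all margin constraints. Assume that $\vy_0,\dots,\vy_t$ do. We bound $V_t$ and $D_t$, and then show that $\vy_{t+1}$ does too.

\emph{Step 1: total movement.} Compare $\vx_j$ with the feasible point $\vx_{j-1}$ in \eqref{eq:step} and sum over $j\le t$. Since $\eta_j$ decreases, $R\ge0$ and $R(\vx_0)=0$, we get
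\[
\alpha V_t\le F(\vx_0)-F(\vx_t)\le17+\frac{\omega}{N}\sum_{e\in S}\log\frac{d_e(\vy_t)}{d_e(\by)}.
\]
The second inequality uses $\Gamma_{A_0\cup E}(\by)\le16\mu$. Each logarithm lies between $-14$ and $O(\log n)$, so the right side is $O(1)$ in a sparse phase.

In a dense phase, apply Lemma~\ref{lem:sample}(b), after rescaling, to the functions $e\mapsto\log(d_e(\vy)/d_e(\by))$. Here $\vy$ ranges over the grid points of $\cD(A_0)$ with $d_e(\vy)\ge2^{-14}d_e(\by)$ for all $e$. The average over $S$ is thus within $o(1)$ of the average over $E$, to which the loose arcs contribute $o(1)$. By Jensen's inequality, \eqref{eq:slackz}, (C1) and (C2), the assigned arcs contribute at most
\[
\log\Bigl(1+\frac1{n^2}\sum_{e\text{ assigned}}\frac{|d_e(\vy_t)-d_e(\by)|}{d_e(\by)}\Bigr)\le\log\bigl(1+O(P(\vx_t,\vx_0))\bigr).
\]
Since $P(\vx_t,\vx_0)\le V_t$, we have $\alpha V_t\le18+\log(1+O(V_t))$, and so $V_t=O(1)$. In both cases, (C1) now gives the bound on $D_t$.

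\emph{Step 2: the next step is short.} For each pair $(Q,v)$ write $z=z_{Qv}(\vx_t)$ and $\Delta=z_{Qv}(\vx_{t+1})-z$. We claim that, uniformly as $n\to\infty$,
\begin{equation}\label{eq:short}
|\Delta|=o(1)\ \text{ if }|z|\le2\tau,\qquad |\Delta|=o(|z|)\ \text{ if }|z|>2\tau .
\end{equation}

If $t=0$, then $\eta_1R(\vx_1)\le F(\vx_0)-F(\vx_1)=O(n/\mu)$, because $\|\vb\|_1\le4n$ and $\vy_1\in\cD(A_0)$. Hence $R(\vx_1)=O(1/n)$. The function $h_Q(u)$ increases with $|u|$ and is at least $u^2/2-\delta$ on $[-1,1]$. This gives \eqref{eq:short}.

Let $t\ge1$. By the triangle inequality for $P$,
\begin{equation}\label{eq:stationary}
\vx_t\text{ minimizes }F+\eta_tR+\alpha P(\cdot,\vx_t)\text{ under the constraints of step }t .
\end{equation}
It remains a minimizer when all margin constraints are imposed, because it satisfies them. Those outside $W_{t+1}$ are strict at $\vx_t$, so by convexity they can then be dropped. Let $\Phi$ be the sum of $F$, $\alpha P(\cdot,\vx_t)$ and the convex indicator of the constraints of step $t+1$. We have shown that $\vx_t$ minimizes $\Phi+\eta_tR$, while $\vx_{t+1}$ minimizes $\Phi+\eta_{t+1}R$.

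By monotonicity of $\partial\Phi$, there are subgradients $\psi\in\partial h_Q(z)$ and $\psi'\in\partial h_Q(z+\Delta)$ for each pair such that $\sum(\eta_{t+1}\psi'-\eta_t\psi)\Delta\le0$. Here and below, sums run over the pairs. It follows that $\sum(\psi'-\psi)\Delta\le\delta\sum|\psi||\Delta|$. Replace the subgradients by values of $g$, and use $|g(z)|\le\log D_t$. For some $\Lambda=O(\log n)$ we obtain
\[
\mathcal E:=\sum\frac{\Delta^2}{1+|z|+|\Delta|}\le\sum\bigl(g(z+\Delta)-g(z)\bigr)\Delta\le\delta\Lambda B,\qquad\text{where }B:=\sum|\Delta| .
\]
By Cauchy--Schwarz, $B^2\le\mathcal E(D_t+B)\le\delta\Lambda B(D_t+B)$. As $\delta\Lambda\le\frac12$, this gives $B\le2\delta\Lambda D_t$, and hence
\[
\mathcal E\le2\delta^2\Lambda^2D_t=\tO(n^{-0.6})=o(1/\tau).
\]
Each pair satisfies $|\Delta|\le\mathcal E+\sqrt{\mathcal E(1+|z|)}$, which proves \eqref{eq:short}.

\emph{Step 3: the omitted constraints hold.} An arc $e\notin W_{t+1}$ is assigned to some cluster $Q$, and one of its ends has $|z|<\tau$. If the other end has $|z|\le2\tau$, the slack changes by $o(\sigma_Q)$. Otherwise \eqref{eq:slackz} shows that the other end has $\sigma_Q|z|\le2|d_e(\vy_t)-d_e(\by)|$. In either case,
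\[
|d_e(\vy_{t+1})-d_e(\vy_t)|=o\bigl(\sigma_Q+d_e(\by)+d_e(\vy_t)\bigr)=o\bigl(d_e(\vy_t)\bigr),
\]
by (C2) and \eqref{eq:margin}. Since $d_e(\vy_t)\ge\frac54m_e$, we conclude that $d_e(\vy_{t+1})\ge m_e$.
\end{proof}

The penalty may stop the iterates before they minimize $F$. Condition (C3) ensures that they still get close enough.

\begin{theorem}[Progress of a phase]\label{thm:phase}
The output of the phase satisfies \eqref{eq:inv}. Furthermore, for all $A\supseteq A_k$ and $\vy\in\cD(A)$,
\begin{equation}\label{eq:central}
\frac{\omega}{N}\sum_{e\in S}\frac{d_e(\vy)}{d_e(\vy^k)}\le5+\frac{2\Gamma_A(\vy)}{\mu_k}.
\end{equation}
\end{theorem}

\begin{proof}
The slack bound in \eqref{eq:inv} follows from Lemma~\ref{lem:move}. Write $\Gamma=\Gamma_A$ and $\ty=\frac{15}{16}\vy+\frac1{16}\by$. For $e\in A$ we have $d_e(\ty)\ge d_e(\by)/16\ge m_e$, and $A$ contains $W_T$. Also $\Gamma(\ty)\le\Gamma(\vy)+\mu$.

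Move from $\vx_T$ in the direction whose $\vy$-part is $\ty-\vy^k$ and whose $\va$-part attains the minima in $\|\ty-\vy^k\|_\cQ$. This direction is feasible for step $T$, since $\|\va_T\|_\infty\le4+5D_T<n^2$. Along it, $P(\cdot,\vx_T)$ has derivative $\|\ty-\vy^k\|_\cQ$. The derivative of $\eta_TR$ is at most $\alpha\|\ty-\vy^k\|_\cQ$, because $\eta_T\le n^{-2}$, the relevant slopes of $h_Q$ are $O(\log n)$, and $1/w_{Qv}=\tO(n^{1.1})$. By \eqref{eq:stationary} with $t=T$,
\[
0\le\frac{\Gamma(\ty)-\Gamma(\vy^k)}{\mu}-\frac{\omega}{N}\sum_{e\in S}\ell'_e\,\bigl(d_e(\ty)-d_e(\vy^k)\bigr)+2\alpha\|\ty-\vy^k\|_\cQ ,
\]
where $\ell'_e\in[1/d_e(\vy^k),2/d_e(\vy^k)]$ is a one-sided derivative of $\ell$. Apply (C3), and use $1000\alpha\le\frac12$ and $\omega\le1$. This gives
\[
\frac{\omega}{N}\sum_{e\in S}\frac{d_e(\ty)}{d_e(\vy^k)}+\frac{\Gamma(\vy^k)}{2\mu}\le\frac52+\frac{3\Gamma(\ty)}{2\mu}\le4+\frac{3\Gamma(\vy)}{2\mu}.
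\]
Both terms on the left are nonnegative. Taking $\vy$ optimal in $\cD(A)$ gives $\Gamma(\vy^k)\le8\mu$. For general $\vy$, the inequality $d_e(\ty)\ge\frac{15}{16}d_e(\vy)$ gives \eqref{eq:central}.
\end{proof}

\section{Complexity Analysis of Approximating POT}

Section~\ref{sec:cost} implements a phase in $O(n^2)$ time. Section~\ref{sec:covers} uses \eqref{eq:central} to build new covers and states the algorithm. Section~\ref{sec:main} proves the main theorem. Table~\ref{tab:sizes} collects the sizes involved.

\begin{table}[h]
\centering
\caption{Main objects of a phase}\label{tab:sizes}
\begin{tabular}{cll}
\hline
\textbf{Notation} & \textbf{Description} & \textbf{Size}\\
\hline
$S$ & Arcs in the barrier & $N=\Theta(n^{1.1})$\\
$W_t$ & Constraints imposed at step $t$ & $\tO(n^{1.1})$\\
$T$ & Number of steps & $\tO(n^{0.85})$\\
$V_T$ & Total movement & $O(1)$\\
\hline
\end{tabular}
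\end{table}

\subsection{Cost of One Phase}\label{sec:cost}

\begin{lemma}\label{lem:solver}
Suppose that $\vx_{t-1}$ is a grid point satisfying the constraints of \eqref{eq:step}. Then the minimum of \eqref{eq:step} over real vectors is attained at a grid point. Such a point can be found in time $|W_t|^{1+o(1)}$ with high probability.
\end{lemma}

The proof, a reduction to minimum-cost flow, is in Appendix~\ref{app:solver}. It remains to find the working sets without scanning $\vC$ at every step.

\begin{lemma}\label{lem:time}
A phase can be run in $O(n^2)$ time, with $|W_t|=\tO(n^{1.1})$ for all $t$.
\end{lemma}

\begin{proof}
For each pair $(Q,v)$, store a value $\hat z_{Qv}$, initially $0$, and the list of arcs assigned to $Q$ that meet $v$. For each assigned arc, store a slack $\hat d_e$, initially exact. Put $\kappa=2^{-18}\kappa_0$. After each step, inspect all pairs. Whenever $|z_{Qv}-\hat z_{Qv}|>\kappa$, reset $\hat z_{Qv}$ to $z_{Qv}$ and recompute $\hat d_e$ for all arcs on its list.

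After these updates, each of the two coordinates in \eqref{eq:slackz} is within $2\kappa$ of its value when $\hat d_e$ was last computed. Hence $|\hat d_e-d_e(\vy_t)|\le4\kappa\sigma_Q\le m_e/4$. Keep the assigned arcs with $\hat d_e<\frac32m_e$ in a linked list. This list contains all assigned arcs with $d_e(\vy_t)<\frac54m_e$, and only arcs with $d_e(\vy_t)<2m_e$. By Lemmas~\ref{lem:sample}(a) and~\ref{lem:move}, its length is $\tO(n^{1.1})$.

There are at most $D_t/\tau=\tO(n^{0.55})$ distant vertices, and they span $\tO(n^{1.1})$ arcs. So $W_{t+1}$ can be assembled in $\tO(n^{1.1})$ time. By Lemma~\ref{lem:solver}, all steps together take $T\cdot n^{1.1+o(1)}=n^{1.95+o(1)}$ time, apart from the resets.

A reset of $(Q,v)$ recomputes $O(n^2w_{Qv})$ slacks, and it occurs only after $z_{Qv}$ has travelled a distance $\kappa$. All these recomputations therefore cost $O(n^2V_T/\kappa)=O(n^2)$. Drawing the sample and the levels and initializing the lists also takes $O(n^2)$ time.
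\end{proof}

\subsection{Construction of Covers and the Algorithm}\label{sec:covers}

We now regard arcs as undirected edges. The \emph{conductance} of a cut is the number of edges crossing it, divided by the smaller of the degree sums of its two sides. A graph without isolated vertices is a \emph{$\phi$-expander} if every cut has conductance at least $\phi$. Let $\vu$ be a vector on the vertices of such a graph, and let $a$ be its degree-weighted median. Integrating over the level sets of $\vu$ gives
\begin{equation}\label{eq:poincare}
\phi\sum_v\deg(v)\,|u_v-a|\le\sum_{\text{edges }ij}|u_i-u_j| .
\end{equation}
General expander decompositions lose logarithmic factors in $\phi$. We can afford this in a sparse phase. In a dense phase we use the following lemma, proved in Appendix~\ref{app:dense}.

\begin{lemma}\label{lem:dense}
There is an absolute constant $\phi_0>0$ with the following property. Suppose that $S$ satisfies Lemma~\ref{lem:sample}(c), and let $H\subseteq S$ have $\rho N$ edges, where $\rho\ge\log^{-8}n$. In time $\tO(N)$ one can find, with high probability, $O(\rho^{-2})$ vertex-disjoint induced subgraphs of $H$ that are $\phi_0$-expanders and together contain $\Omega(\rho^{1/16})|H|$ edges.
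\end{lemma}

\begin{lemma}[New clusters]\label{lem:cluster}
After phase $k$ one can construct, in $O(n^2)$ time and with high probability, a list $\cQ_k$ of weighted clusters and an assignment of some arcs of $E'$ to them, with these properties.
\begin{enumerate}
\item[(a)] Condition (C1) holds, $2^{-14k}\le\sigma_Q\le5$, and $d_e(\vy^k)\ge\sigma_Q$ for every $e$ assigned to $Q$.
\item[(b)] For all $\vu$, $\displaystyle\|\vu\|_{\cQ_k}\le\frac{2\omega}{N}\sum_{e=(i,j)\in S}\frac{|u_i-u_j|}{d_e(\vy^k)}$.
\item[(c)] The fraction of $E'$ left unassigned is at most $\log^{-6}n$ in a dense phase, and at most $n^{-0.04}$ in a sparse phase.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Clusters.} The \emph{class} of a transport arc $e$ is the power of two $\sigma$ with $\sigma\le d_e(\vy^k)<2\sigma$. Since $2^{-14k}\le d_e(\vy^k)\le5$, there are $O(\log n)$ classes. We process the edges of $S$ in each class in rounds. A round finds vertex-disjoint induced $\phi$-expanders in the remaining graph and deletes their edges. We take $\phi$ to be a power of two.

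In a dense phase, use Lemma~\ref{lem:dense}, so that $\phi=\Omega(1)$. Stop when fewer than $N/\log^8n$ edges of the class remain. This takes $O(\sqrt{\log n}\,\log\log n)$ rounds.

In a sparse phase, use Theorem~\ref{thm:sw} with $\phi=\Theta(\log^{-3}n)$, chosen so that each round deletes at least half of the edges. Stop when at most $n$ edges of the class remain. This takes $O(\log n)$ rounds.

Each expander with at least one edge becomes a cluster $Q$. Its scale is its class, and its weights are $w_{Qv}=\omega\phi\deg_Q(v)/N$, where $\deg_Q$ is the degree in the expander. There are $O(n\log^2n)$ pairs, and $1/w_{Qv}=\tO(n^{1.1})$. The expanders are edge-disjoint, so \eqref{eq:poincare} gives (b).

\emph{Assignment.} Tentatively assign each $e\in E'$ to the earliest cluster of its class that contains both its ends, if there is one. For $e\in S$ this is exactly the expander with which $e$ was deleted. Call $(Q,v)$ \emph{overloaded} if more than $4|E'|\deg_Q(v)/N$ of the arcs tentatively assigned to $Q$ meet $v$. Cancel the assignment of all arcs counted at an overloaded pair.

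At most $4|E'|w_{Qv}/(\omega\phi)$ arcs now remain at each pair. In both kinds of phase $|E'|/(\omega\phi)=O(n^2)$, which proves (a).

\emph{Unassigned arcs.} Let $Z_1$ be the set of arcs with no tentative cluster, and let $Z_2$ be the set whose assignment was cancelled. Both sets are determined by a grid point, $O(\log^2n)$ families of disjoint vertex sets, and a set of pairs marked as overloaded. Such a description has $O(n\log^3n)$ bits. Apply Lemma~\ref{lem:sample}(b) to the indicators of \emph{all} sets with such a description. This family does not depend on $S$, so
\[
\frac{|Z_i|}{|E'|}\le\frac{|Z_i\cap S|}{N}+\xi\qquad(i=1,2).
\]
Each arc is counted at no more than two pairs. Hence
\[
|Z_2|\ge\frac12\sum_{(Q,v)\text{ overloaded}}\frac{4|E'|\deg_Q(v)}{N}\ge\frac{2|E'|}{N}\,|Z_2\cap S| ,
\]
and therefore $|Z_2|\le2\xi|E'|$. By the stopping rules, $|Z_1\cap S|/N$ is $O(\log^{-7}n)$ in a dense phase and $\tO(n^{-0.1})$ in a sparse phase. This proves (c).

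\emph{Time.} The expanders are found in $\tO(N)$ time. The class of an arc is the leading bit of an $O(\log n)$-bit number, and a precomputed table gives it in constant time. In a sparse phase we try all rounds for each arc, at total cost $O(|E'|\log n)=O(n^2)$.

In a dense phase, fix a class and define the \emph{type} of a vertex to be the list of clusters of that class containing it. Each round has $O(\log^{16}n)$ clusters, so there are $2^{O(\sqrt{\log n}(\log\log n)^2)}=n^{o(1)}$ types. Number the types, and tabulate the earliest common cluster of every two of them. Each arc is then tentatively assigned in constant time. Two more passes count the loads and cancel assignments.
\end{proof}

One phase assigns most arcs, and the following phases sample from those that are left. When at most $N$ are left, the accumulated clusters replace the current cover.

\begin{algorithm}[h]
\caption{Movement-Penalized Dual Method for POT}\label{alg:main}
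\textbf{Input:} $\vC$, $\vr$, $\vc$, $s$, $\eps$.
\begin{enumerate}
\item Normalize and round the data, and form $\vy^0$ and $A_0$ as in Section~\ref{sec:dual}.
\item Let $\cQ$ have one cluster, containing all rows and columns, with scale $1$ and weights $\beta$. Assign all of $E$ to it. Set $E'=E$ and $\cQ'=\emptyset$.
\item For $k=1,\dots,\lceil\log(16/\eps)\rceil$:
\begin{enumerate}
\item Run phase $k$ with $\cQ$ and $E'$, obtaining $\vy^k$ and $A_k$.
\item Apply Lemma~\ref{lem:cluster}. Add $\cQ_k$ and its assignments to $\cQ'$, and remove the assigned arcs from $E'$.
\item If $|E'|\le N$, replace $\cQ$ by $\cQ'$, with $E'$ as its loose arcs. Then reset $E'=E$ and $\cQ'=\emptyset$.
\end{enumerate}
\item Apply Lemma~\ref{lem:round} to the last set $A_k$, and undo the normalization.
\end{enumerate}
\textbf{Output:} the resulting plan $\bar\vX$.
\end{algorithm}

\subsection{Time Complexity of Approximating POT}\label{sec:main}

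\begin{theorem}\label{thm:main}
Fix $K>0$. Let $\vC\in\RR_+^{n\times n}$, $\vr,\vc\in\RR_+^n$ and $0<s\le\min\{\|\vr\|_1,\|\vc\|_1\}$, and suppose that $2\le s\|\vC\|_\infty/\eps\le n^K$. With probability at least $1-n^{-5}$, Algorithm~\ref{alg:main} runs in time
\[
O\Bigl(n^2\log\frac{s\|\vC\|_\infty}{\eps}\Bigr)
\]
and returns a plan $\bar\vX\in\cU(\vr,\vc,s)$ that has at most $2n-1$ nonzero entries and satisfies
\[
\inner{\vC}{\bar\vX}\le\mathbf{POT}(\vr,\vc,s)+\eps .
\]
\end{theorem}

\begin{proof}
We work with normalized data. We prove by induction on $k$ that the cover used in phase $k$ is valid. Theorem~\ref{thm:phase} then gives \eqref{eq:inv} and \eqref{eq:central} for that phase, with \eqref{eq:init} supplying the initial gap bound.

Call the phases that use the same cover an \emph{epoch}. The first phase of an epoch is dense. By Lemma~\ref{lem:cluster}(c), the later ones are sparse, and each of them shrinks $E'$ by a factor of at least $n^{0.04}$. Since $2-23\cdot0.04<1.1$, an epoch has at most $24$ phases.

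The initial cover satisfies (C1), because each vertex meets $n\le2n^2\beta$ transport arcs. It satisfies (C3), because $\|\vy-\vy'\|_\cQ\le2n\beta\cdot4\le8$ on $\cD(A_0)$. It satisfies (C2) throughout the first epoch, by \eqref{eq:inv} and $d_e(\vy^0)\ge1$.

A later cover is the union of at most $24$ lists $\cQ_j$ from the preceding epoch, so Lemma~\ref{lem:cluster}(a) gives (C1). If the cover is used in phase $k$, then $k-j\le48$ for each of these lists. An arc assigned to $Q\in\cQ_j$ therefore has
\[
d_e(\vy^{k-1})\ge2^{-14\cdot48}d_e(\vy^j)\ge\kappa_0\sigma_Q ,
\]
which gives (C2).

For (C3), let $A\supseteq A_{k-1}\supseteq A_j$ and $\vy,\vy'\in\cD(A)$. The sample of phase $j$ lies in $A$, so its arcs satisfy $|d_e(\vy)-d_e(\vy')|\le d_e(\vy)+d_e(\vy')$. By Lemma~\ref{lem:cluster}(b) and \eqref{eq:central} for phase $j$,
\[
\|\vy-\vy'\|_{\cQ_j}\le20+\frac{4\bigl(\Gamma_A(\vy)+\Gamma_A(\vy')\bigr)}{\mu_j}.
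\]
Summing over $j$ and using $\mu_j\ge\mu_k$ gives (C3). This completes the induction.

After the last phase, $\vy^k\in\cD(A_0\cup E)$ and $\Gamma_{A_k}(\vy^k)\le8\mu_k\le\eps/2$. Since $|A_k|=\tO(n^{1.1})$, Lemma~\ref{lem:round} returns a sparse $\eps$-approximation in time $n^{1.1+o(1)}$. Each of the $O(\log(1/\eps))$ passes through step 3 costs $O(n^2)$, by Lemmas~\ref{lem:time} and~\ref{lem:cluster}. We have used $O(n)$ high-probability events, so a union bound finishes the proof.
\end{proof}

\begin{corollary}\label{cor:exact}
If $s$ and the entries of $\vC,\vr,\vc$ are integers bounded by $n^{O(1)}$, an optimal integral plan can be found in $O(n^2\log n)$ time with probability $1-O(n^{-5})$. The same bound holds for the assignment problem with polynomially bounded integer costs, and for maximum bipartite matching.
\end{corollary}

\begin{proof}
The case $\vC=0$ is trivial. Otherwise apply Theorem~\ref{thm:main} with $\eps=\frac12$. Then solve POT exactly on the $O(n)$ arcs in the support of $\bar\vX$, using Theorem~\ref{thm:flow}. The result is integral, and its cost is within $\frac12$ of the integer $\mathbf{POT}(\vr,\vc,s)$. It is therefore optimal.

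Assignment is the case $\vr=\vc=\ones$ and $s=n$. For matching, give edges cost $0$ and non-edges cost $1$.
\end{proof}

\begin{remark}[The factor $n^2$ is necessary]
We include the standard argument. Let $s=1$, $r_i=1/n$ and $c_j=1$. Let each row of $\vC$ consist of ones, except for a zero in an independent uniform position. The optimal value is $0$.

Suppose that an algorithm reads at most $n^2/100$ entries. At most $n/10$ rows receive more than $n/10$ queries. In any given row, the first $n/10$ queries find the zero with probability at most $1/10$. In every remaining row, the zero is conditionally uniform among at least $9n/10$ positions. A feasible output thus places expected mass at most $1/5+o(1)$ on zeros. By Markov's inequality, its error is at most $1/4$ with probability less than $1/3$.
\end{remark}

\section{Conclusions}

We have shown that a sparse, exactly feasible POT plan can be computed with $O(n^2)$ work per bit of accuracy. The movement penalty bounds how often cost entries are read again, and the regularizer keeps each step short enough that a sparse set of constraints suffices.

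The result is asymptotic. Its constants are very large, it calls a fast minimum-cost flow solver, and we make no claim of a practical advantage over the first-order methods of \cite{aaai,source}. It also assumes polynomially bounded accuracy; beyond that range, the general flow bounds of \cite{bllsssw,nearlinear} still apply. We leave open whether the factor $\log(1/\eps)$ can be removed and whether the algorithm can be made deterministic.

\appendix

\section{Guarantees for the Subroutines}\label{app:tools}

In the following statements, graphs have $M$ edges and $O(M)$ vertices, where $n^{\Omega(1)}\le M\le n^{O(1)}$. The algorithms succeed with high probability.

\begin{theorem}[Chen et al.\ \cite{ckl}]\label{thm:flow}
A minimum-cost flow problem whose demands, costs and capacities are integers of absolute value $n^{O(1)}$ can be solved exactly, with an integral solution, in time $M^{1+o(1)}$. The same bound holds for single-source shortest paths with such costs, possibly negative, when there is no negative cycle.
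\end{theorem}

Shortest paths in the residual network give optimal integral dual potentials in the same time. In a problem with a finite optimum, infinite capacities can be replaced by a sufficiently large polynomial bound.

\begin{theorem}[{Saranurak and Wang \cite[Theorem 1.2]{sw}}]\label{thm:sw}
Given an undirected graph and $\phi\in(0,1)$, one can partition its vertices in time $O(M\phi^{-1}\log^4M)$ so that every part induces a graph of conductance at least $\phi$, and $O(\phi M\log^3M)$ edges join different parts.
\end{theorem}

\begin{theorem}[Cheeger's inequality with the power method; see \cite{vishnoi}]\label{thm:cheeger}
For every constant $\phi_1>0$ there are a constant $\phi_0>0$ and an $\tO(M)$-time algorithm with the following behavior. Given a graph without isolated vertices, it either returns a cut of conductance at most $\phi_1$, or correctly reports that the graph is a $\phi_0$-expander.
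\end{theorem}

\section{Proof of Lemma \ref{lem:solver}}\label{app:solver}

We refine a piecewise linear model, in the spirit of the scaling methods for separable convex optimization \cite{hs}.

\begin{proof}
Since $y_o=0$, each term and each constraint of \eqref{eq:step} depends on the difference of two variables. Measure the variables in units of $\gamma_k$, and multiply the objective by a suitable power of two of size $n^{O(1)}$. The problem takes the form
\[
\min_\vx\ \sum_{(u,v)}f_{uv}(x_u-x_v),
\]
with $M=O(|W_t|)$ terms. Each $f_{uv}$ is convex and is linear between consecutive integers. The constraints bound all variables, so we may restrict each $f_{uv}$ to an interval with integer endpoints of size $n^{O(1)}$. On that interval its slopes are integers of size $n^{O(1)}$, each computable in $\tO(1)$ time.

A problem of this form is the linear programming dual of a minimum-cost flow problem with $O(1)$ arcs per linear piece, and it has an integral minimizer \cite{aho}. It remains to reduce the number of pieces.

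Given a feasible integral point, translate it to the origin, and subtract constants so that each term $f$ has $f(0)=0$. Define a convex function $\tilde f$ on the same interval as follows. It agrees with $f$ on $[-1,1]$. On the part of $(2^{j-1},2^j)$ inside the interval, for $j\ge1$, its slope is the largest slope of $f$ on that part. On the negative side, use the smallest slope in the same way.

Then $\tilde f\ge f$, and $\tilde f$ has $O(\log n)$ pieces. For almost every $u>0$ with $2u$ in the interval, $\tilde f'(u)\le f'(2u)$. The reverse inequality holds for $u<0$. Integrating gives $\tilde f(u/2)\le f(u)/2$ throughout the interval.

Let $\vx^*$ be a minimizer of the true objective, with value $-G$. The model objective is at most $-G/2$ at $\vx^*/2$. An integral minimizer of the model therefore has true value at most $-G/2$, and Theorem~\ref{thm:flow} finds one in time $M^{1+o(1)}$. Each repetition thus halves the optimality gap. Starting from $\vx_{t-1}$, the gap is always an integer of size $n^{O(1)}$, so it vanishes after $O(\log n)$ repetitions.
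\end{proof}

\section{Proof of Lemma \ref{lem:dense}}\label{app:dense}

\begin{proof}
Put $\theta=1/32$. Give each of the $2n$ vertices the weight $\nu(v)=\deg_H(v)+|H|/n$, so that the total weight is $4|H|$. Let $e(U)$ count the edges of $H$ inside $U$. Call a nonempty set $U$ \emph{heavy} if
\[
e(U)\ge\frac{|H|}{2}\Bigl(\frac{\nu(U)}{4|H|}\Bigr)^{1+\theta}.
\]

\emph{Heavy sets are large.} Let $U$ be heavy and let $u=|U|/n$. Since $\nu(U)\ge u|H|$, we have $e(U)\ge\rho Nu^{1+\theta}/16$. Comparing with Lemma~\ref{lem:sample}(c) gives
\[
\rho u^\theta/16\le2u+n^{-0.1}\log^2n .
\]
As $u\ge1/n$ and $\rho\ge\log^{-8}n$, the last term is at most half of the left side. Hence $u^{1-\theta}\ge\rho/64$, and so
\begin{equation}\label{eq:heavy}
|U|\ge(\rho/64)^2n,\qquad \frac{e(U)}{\nu(U)}\ge\frac18\Bigl(\frac u4\Bigr)^\theta=\Omega(\rho^{1/16}).
\end{equation}

\emph{Every heavy set contains a heavy expander.} We shrink a heavy set $U$ by two operations.

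First, suppose that some $v\in U$ has degree at most $\nu(v)e(U)/\nu(U)$ in $H[U]$. Delete it. This multiplies $\nu(U)$ by $1-\nu(v)/\nu(U)$, and it multiplies $e(U)$ by at least that factor. So the set stays heavy.

If there is no such vertex, then $H[U]$ has minimum degree $\Omega(\rho^2N/n)$, by \eqref{eq:heavy}. Apply Theorem~\ref{thm:cheeger} with $\phi_1=\theta/4$. If it reports a $\phi_0$-expander, stop. Otherwise it returns a cut $(U_1,U_2)$, labelled so that $\nu(U_1)\le\nu(U_2)$. At most $\theta\min\{e(U_1),e(U_2)\}$ edges cross this cut. Thus
\[
e(U)\le(1+\theta)e(U_1)+e(U_2),\qquad
\nu(U)^{1+\theta}\ge(1+\theta)\nu(U_1)^{1+\theta}+\nu(U_2)^{1+\theta},
\]
where the second inequality follows from convexity. Hence $U_1$ or $U_2$ is heavy, and we continue with a heavy side.

Both sides of the cut induce graphs of average degree $\Omega(\rho^2N/n)$. By Lemma~\ref{lem:sample}(c), both have $\Omega(\rho^2n)$ vertices. There are therefore $O(\rho^{-2})$ cuts before we stop. With a priority queue for the vertex deletions, the whole search takes $\tO(N)$ time.

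\emph{Extraction.} As long as the vertices not yet extracted span at least $|H|/2$ edges, they form a heavy set. Find a heavy expander among them and extract its vertices, keeping $H$ and $\nu$ fixed. By \eqref{eq:heavy}, this happens $O(\rho^{-2})$ times.

At the end, more than half of the edges of $H$ meet an extracted vertex. The extracted sets therefore have total weight at least $|H|/2$. By \eqref{eq:heavy}, they span $\Omega(\rho^{1/16})|H|$ edges in total.
\end{proof}

\end{document}
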